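\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{definition*}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sh}{j\ \mathrm{short}}

\title{Property B for random non-uniform hypergraphs:\\ the second-order term of the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a random hypergraph on $n$ vertices with $\lambda_j2^jn$ edges of size $j$, for finitely many sizes $j\ge k$, where $k$ is large and $n\to\infty$. Ryn and Kozik showed that, to leading order, the total weight $\sum_j\lambda_j$ decides whether it is 2-colorable. We go to the next order. Let $\Phi$ be the exponential growth rate of the expected number of proper colorings. For every choice of sizes, the transition takes place within $0\le\Phi\le(\frac12+o(1))2^{-k}$, and neither end of this window can be improved. When no size is of order $2^k$, we locate the transition up to $o(2^{-k})$ by an explicit nonlinear formula. It follows that, for large $k$, no weighting of the edges characterizes the threshold, even if only the sizes $k$ and $k+1$ occur.
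\end{abstract}

\section{Introduction}

A hypergraph has \emph{Property B}, or is \emph{2-colorable}, if its vertices can be colored red and blue with no monochromatic edge. Such a coloring is \emph{proper}. We call a coloring \emph{equitable} if its two color classes have the same size. We ask how many random edges it takes to destroy Property B when edges of several sizes are present.

Ryn and Kozik \cite{RK} answered this to leading order. Suppose that there are $\lambda_j2^jn$ edges of size $j$. They proved that proper colorings disappear once $\sum_j(1+2^{-j})\lambda_j>\frac{\ln2}{2}$. They also proved that, for each fixed $\varepsilon>0$, proper colorings exist if
\[
 \sum_j\frac{\lambda_j}{1-2^{-j}}<(1-\varepsilon)\frac{\ln2}{2}
\]
and all sizes exceed some $k_0(\varepsilon)$. Both conditions are additive over the sizes. They asked whether a single quantity, possibly a weighted edge count, describes the threshold itself.

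We reduce the gap between these bounds from a fixed $\varepsilon$ to $O(2^{-k})$, where $k$ is a large lower bound on the sizes. If no size is of order $2^k$, we reduce it to $o(2^{-k})$. At that precision additivity fails.

\subsection{The uniform benchmark}

Let $r_k$ be the threshold, in edges per vertex, when all edges have size $k$. Its existence was recently proved by Zakharov \cite{Zak}. Achlioptas and Moore \cite{AM} showed that $r_k=2^{k-1}\ln2-O(1)$, and the sharper bounds
\[
 2^{k-1}\ln2-\ln2-o(1)\le r_k\le 2^{k-1}\ln2-\tfrac{\ln2}{2}-\tfrac14+o(1)
\]
are due to Coja-Oghlan and Zdeborov\'a \cite{CZ} and to Zakharov \cite{Zak}, respectively. The upper bound is the value conjectured in \cite{CZ}. It comes from a comparison with random not-all-equal $k$-SAT, for which Coja-Oghlan and Panagiotou \cite{CP} proved this value to be correct. One edge per vertex corresponds to weight $2^{-k}$, so our results concern the analogue of the constant term in these bounds.

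\subsection{Main results}

We fix the numbers $\lambda_j$ and then let $n\to\infty$. All conclusions hold asymptotically almost surely (a.a.s.), and $o(1)$ refers to $k\to\infty$. Suppose that all sizes are at least $k$. Call a size $j$ \emph{short} if $j<2^k$, and \emph{long} otherwise. Put
\begin{equation}\label{eq:par}
\begin{gathered}
 \Phi=\ln2+\sum_j\lambda_j2^j\ln(1-2^{1-j}),\qquad \varphi=2^k\Phi,\\
 \beta=2\sum_{\sh}(j-k)\lambda_j,\qquad
 \zeta=2^{k+1}\sum_{j\ \mathrm{long}}\lambda_j .
\end{gathered}
\end{equation}
Thus $\varphi$ is the rescaled first-moment exponent, $\beta$ measures by how much the short sizes exceed $k$, and $\zeta$ is the rescaled weight of the long edges.

Parts (a) of Theorems \ref{thm:upper} and \ref{thm:lower} put no further restriction on the sizes. The hypergraph is not 2-colorable if $\varphi<0$, and it is 2-colorable if $\varphi\ge\frac12+o(1)$. Both constants are optimal. For comparison, the lower bound of \cite{RK} requires $\varphi$ to be of order $\varepsilon2^k$.

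Parts (b) show that, when no size is of order $2^k$, the transition occurs at $\varphi=\Gamma+o(1)$, where
\begin{equation}\label{eq:Gamma}
 \Gamma=\Gamma(\beta,\zeta)=\max_{0\le u\le1}\bigl\{(1-2^{-u})e^{-\beta}-u\zeta\bigr\}.
\end{equation}
Theorem \ref{thm:noweight} deduces that, for large $k$, no weighted edge count describes the threshold. The case $\beta=\zeta=0$ gives the conjectured value of $r_k$. Our proofs are non-constructive, and we do not address the algorithmic results of \cite{RK}.

\subsection{Methods and earlier work}

Following \cite{CP}, we count colorings with a prescribed number of vertices that can be recolored individually. As observed there, degree fluctuations make the second moment of such a count exponentially too large. We show that the loss is only $\exp(O(k^28^{-k})n)$, and recover it by concentration. Combining a weak second-moment bound with concentration goes back to Frieze \cite{Fri}. Achlioptas and Vorobyev \cite{AV} recently used an upgrade of this kind, from probability $e^{-o(n)}$, for random $k$-SAT.

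Our concentration argument builds on recent work on $k$-SAT. The replacement of shortened constraints by full ones comes from Carenini \cite{Car} and OpenAI \cite{OA1}. Estimates for the effect of deleting a variable appear in \cite{OA2,Pan}. We also use Zakharov's description of killing probabilities by classes of vertices, and the Poisson interpolation of \cite{OA1,Zak}, which derives from \cite{BGT}. The deletion estimates for $k$-SAT exploit random signs, which hypergraphs lack. We use an inequality of Talagrand's type \cite{Tal} in their place, and obtain an exponential tail bound for equitable colorings. Equitability is what allows us to treat arbitrarily large sizes.

\section{Random non-uniform hypergraphs}

\subsection{Fixed-edge and Poisson models}

As in \cite{RK}, a \emph{density profile} is a finitely supported sequence $\lambda=(\lambda_j)_{j\ge3}$ of nonnegative numbers. Its \emph{sizes} are the $j$ with $\lambda_j>0$.

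\begin{definition*}
The hypergraph $\HH(n,\lambda)$ on $[n]$ has $\lfloor\lambda_j2^jn\rfloor$ distinct $j$-edges, chosen uniformly at random and independently for different $j$. In $\GG(n,\lambda)$, every ordered tuple in $[n]^j$ occurs as an edge with an independent Poisson multiplicity of mean $\lambda_j2^jn^{1-j}$.
\end{definition*}

The first is the fixed-edge model of \cite{RK}, in which we state the theorems. The second is used in the proofs. The \emph{intensity} of a set of tuples is the sum of their means.

\subsection{Families of density profiles}

Write $\kappa=2^{-k}$, $\pi_j=2^{1-j}$, $w_j=2\lambda_j$ and $W=\sum_jw_j$. Then
\begin{equation}\label{eq:Phi}
 \Phi=\ln2-\sum_j(1+\vartheta_j)w_j,\qquad\text{where } 0\le\vartheta_j\le\pi_j
\end{equation}
and $\vartheta_j$ depends only on $j$. The function $\Gamma$ is 1-Lipschitz in each variable and satisfies $0\le\Gamma\le e^{-\beta}/2$. It vanishes when $\zeta\ge\ln2$, because $1-2^{-u}\le u\ln2$.

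A profile is \emph{$C$-separated} if none of its sizes lies in $(2^k/C,\,C2^k)$. A \emph{family} is a sequence of profiles indexed by infinitely many values of $k$, where the profile with index $k$ has all sizes at least $k$. A family is \emph{separated} if there are $J=o(2^k)$ and $L$ with $L/2^k\to\infty$ such that every size is at most $J$ or at least $L$. It is \emph{critical} if, in addition, $\varphi,\beta,\zeta=O(1)$.

The symbols $O$ and $o$ refer to $k\to\infty$ along a family. The symbols $O_n$ and $o_n$ refer to $n\to\infty$ for a fixed profile. We always take $n$ large in terms of the profile.

In a critical family $W=\ln2+O(\kappa)$, and the sizes above $2k$ contribute at most $\beta/k+\kappa\zeta=o(1)$ to $W$. Moreover, using $j^2=kj+j(j-k)$ for the second estimate,
\begin{equation}\label{eq:D}
 D:=\sum_{\sh}\frac{jw_j}{1-\pi_j}=k\ln2+\beta+O(k\kappa),
 \qquad \sum_{\sh}j^2w_j=O(k^2+J)=o(2^k).
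\end{equation}
Multiplying a critical family by $1+o(\kappa)$ changes $\varphi$, $\beta$, $\zeta$ and $\Gamma$ by $o(1)$.

\subsection{Transfer between the models}

\begin{lem}[Transfer]\label{lem:transfer}
Fix $c>1$. If $\GG(n,c\lambda)$ is a.a.s.\ 2-colorable along the multiples of some fixed integer, then $\HH(n,\lambda)$ is a.a.s.\ 2-colorable. If $\GG(n,\lambda/c)$ is a.a.s.\ not 2-colorable, then $\HH(n,\lambda)$ is a.a.s.\ not 2-colorable.
\end{lem}

\begin{proof}
Round $n$ up to a multiple $n'$ of the given integer. Keep the tuples of $\GG(n',c\lambda)$ whose entries are distinct and lie in $[n]$, and forget order and multiplicity. A.a.s.\ this leaves $(c\lambda_j2^j+o_n(1))n$ edges of size $j$. Given these numbers, the edge sets are independent and uniform. The first claim follows by monotonicity.

With probability bounded away from zero, no tuple of $\GG(n,\lambda/c)$ has a repeated entry. Conditioning on this event preserves a.a.s.\ statements, and the same comparison proves the second claim.
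\end{proof}

\section{Non-additivity in the existential problem}

\subsection{First-moment upper bound}

Near the threshold, a typical coloring counted by the first moment has about $e^{-\beta}2^{-k}n$ vertices whose colors the short edges leave free. Proper colorings of the short edges therefore come in large groups, and the first moment overestimates the probability that one exists. The correction is $\Gamma$.

\begin{thm}[Non-uniform upper bound]\label{thm:upper}
For every $\varepsilon>0$ there are $C$ and $k_0$ with the following property. Let $k\ge k_0$, and let $\lambda$ be a profile with all sizes at least $k$. Then $\HH(n,\lambda)$ is a.a.s.\ not 2-colorable if either
\begin{enumerate}
\item[(a)] $\varphi<0$, or
\item[(b)] $\lambda$ is $C$-separated and $\varphi\le\Gamma(\beta,\zeta)-\varepsilon$.
\end{enumerate}
\end{thm}

Part (a) is the usual first-moment bound, and is implicit in \cite{RK}. Both parts are proved in Appendix \ref{app:upper}.

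\subsection{Second-moment lower bound}

On the other side of $\Gamma$, the second moment gives a probability that is exponentially small in $n$, but at a rate far below $2^{-k}$.

\begin{lem}[Second-moment bound]\label{lem:second}
Fix $\varepsilon>0$ and a critical family with $\varphi\ge\Gamma+\varepsilon$. For all large $k$, and then all large even $n$, the hypergraph $\GG(n,\lambda)$ has an equitable proper coloring with probability at least $\exp(-k^3\kappa^3n)$.
\end{lem}

The proof is in Appendix \ref{app:lower}.

\subsection{Sharp-threshold upgrade}

The next result turns such a bound into an a.a.s.\ statement at a slightly lower density. What matters is that the exponent $3/8$ exceeds $1/3$.

\begin{prop}[Upgrade from exponentially small probability]\label{prop:upgrade}
There is an absolute constant $C_*$ with the following property. Let $\lambda$ be a profile with all sizes at least $6$ and $0<W\le1$. Put $\bar k=\sum_jjw_j/W$, and let $0<\delta<1/4$. Suppose that, for all large even $n$, $\GG(n,\lambda)$ has an equitable proper coloring with probability at least $e^{-\delta n}$. If
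\[
 \gamma:=C_*\bigl(\bar k\ln(1/\delta)\bigr)^{5/4}\delta^{3/8}<1,
\]
then $\GG(n,(1-\gamma)\lambda)$ has an equitable proper coloring a.a.s., as $n\to\infty$ along the multiples of some fixed even integer.
\end{prop}

The proof is in Appendix \ref{app:sharp}.

\subsection{Comparing edge sizes}

It remains to reduce arbitrary profiles to critical ones. For a set $S$ of colorings and an intensity $\mu$ on finitely many tuples, let $P_\mu(S)$ be the probability that some member of $S$ is proper for the Poisson hypergraph of intensity $\mu$. If $S\ne\emptyset$, put two vertices in the same \emph{class} of $S$ when every member of $S$ gives them equal colors. A tuple is monochromatic under all of $S$ exactly when it lies inside one class. Let $h_\mu(S)$ be the intensity of these tuples.

\begin{lem}[Interpolation]\label{lem:interp}
If $h_\mu(S')\le h_\nu(S')+\eta$ for all nonempty $S'\subseteq S$, then $P_\mu(S)\ge e^{-\eta}P_\nu(S)$.
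\end{lem}

\begin{proof}
Let $S_t$ consist of the members of $S$ that are proper for a Poisson hypergraph of intensity $t\mu+(1-t)\nu$. Differentiating in a Poisson mean gives the expected effect of adding one copy of the tuple. Hence
\[
 \frac{d}{dt}\PP[S_t\ne\emptyset]
 =\EE\bigl[(h_\nu(S_t)-h_\mu(S_t));\,S_t\ne\emptyset\bigr]
 \ge-\eta\,\PP[S_t\ne\emptyset].\qedhere
\]
\end{proof}

\begin{lem}[Larger edges of equal weight do less harm]\label{lem:sizes}
Let $\lambda'$ arise from $\lambda$ by adding weight and by moving weight from larger sizes to smaller ones. For even $n$, $\GG(n,\lambda)$ is at least as likely as $\GG(n,\lambda')$ to have an equitable proper coloring.
\end{lem}

\begin{proof}
For the intensity $\mu$ of $\GG(n,\lambda)$ we have $h_\mu(S)=n\sum_A\sum_j\lambda_j(2|A|/n)^j$, where $A$ runs over the classes of $S$. If $S$ consists of equitable colorings, then $2|A|/n\le1$. Apply Lemma \ref{lem:interp} with $\eta=0$.
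\end{proof}

\begin{thm}[Non-uniform lower bound]\label{thm:lower}
For every $\varepsilon>0$ there are $C$ and $k_0$ with the following property. Let $k\ge k_0$, and let $\lambda$ be a profile with all sizes at least $k$. Then $\HH(n,\lambda)$ is a.a.s.\ 2-colorable if either
\begin{enumerate}
\item[(a)] $\varphi\ge\frac12+\varepsilon$, or
\item[(b)] $\lambda$ is $C$-separated and $\varphi\ge\Gamma(\beta,\zeta)+\varepsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $\varepsilon<1/2$. If (b) fails, then letting $C$ and $k_0$ grow gives a separated family of counterexamples. These have $W<\ln2$. Fix a positive integer $i$ with $2^{1-i}+e^{-i}<\varepsilon/4$. We modify the profiles in four steps, using \eqref{eq:Phi} to track $\varphi$.
\begin{enumerate}
\item Move all weight on sizes above $k2^k$ to size $k2^k$. This changes $\varphi$ by $o(1)$ and preserves $\Gamma$.
\item If $\zeta>1$, move long weight to size $2k$ until $\zeta=1$. This changes $\varphi$ by $o(1)$, and $\Gamma$ stays zero.
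\item If $\beta>i$, move weight from short sizes above $k+i$ to size $k+i$ until $\beta=i$. This is possible because $W<1$. It lowers $\varphi$ by at most $2^{1-i}$, and afterwards $\Gamma\le e^{-i}$.
\item If $\varphi>1$, add weight at size $k$ until $\varphi=1$. This preserves $\Gamma$.
\end{enumerate}
The resulting family $\lambda'$ is critical. It has $\bar k=O(k)$, and $\varphi\ge\Gamma+\varepsilon/2$ for large $k$.

Let $c=1+\kappa/k$. Lemma \ref{lem:second} applies to $c^2\lambda'$. Hence so does Proposition \ref{prop:upgrade}, with $\delta=k^3\kappa^3$ and $\gamma=O(k^4\kappa^{9/8})$. For large $k$ we have $(1-\gamma)c^2\ge c$. So $\GG(n,c\lambda')$ has an equitable proper coloring a.a.s.\ along the multiples of an even integer. By Lemma \ref{lem:sizes}, the same holds for $\GG(n,c\lambda)$. Lemma \ref{lem:transfer} now shows that $\HH(n,\lambda)$ is a.a.s.\ 2-colorable, a contradiction.

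For (a), take a family of counterexamples and first move all weight on sizes above $2k$ to size $2k$. This changes $\varphi$ by $o(1)$ and makes the family separated. Since $\Gamma\le\frac12$, the same argument applies.
\end{proof}

\section{Benefits of non-uniformity}

\subsection{The uniform baseline}

If all edges have size $k$, then $\Gamma=\frac12$. Solving $\ln2+r\ln(1-2^{1-k})=(\frac12+o(1))2^{-k}$ gives
\[
 r_k=2^{k-1}\ln2-\tfrac{\ln2}{2}-\tfrac14+o(1).
\]
In particular, the constant $\frac12$ in Theorem \ref{thm:lower}(a) cannot be lowered. If instead $\lambda_k=\lambda_{2k}$, no other size occurs, and $\varphi=O(1)$, then $\beta\to\infty$ and $\Gamma=o(1)$. So the constant $0$ in Theorem \ref{thm:upper}(a) cannot be raised.

\subsection{Mixing two sizes}

The average of two non-colorable profiles can be colorable. This rules out every weighting.

\begin{thm}[No weighting characterizes the threshold]\label{thm:noweight}
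Let $k$ be sufficiently large. There are no numbers $a_k,a_{k+1}$ such that, for all profiles with sizes in $\{k,k+1\}$, the hypergraph $\HH(n,\lambda)$ is a.a.s.\ 2-colorable when $a_k\lambda_k+a_{k+1}\lambda_{k+1}<1$, and a.a.s.\ not 2-colorable when $a_k\lambda_k+a_{k+1}\lambda_{k+1}>1$.
\end{thm}

\begin{proof}
Take the profile with the single size $k$ and $\varphi=0.49$, and the profile with the single size $k+1$ and $\varphi=0.24$. The first has $\Gamma=\frac12$. The second has $\beta=\ln2+o(1)$ and $\Gamma=\frac14+o(1)$. By Theorem \ref{thm:upper}, both are a.a.s.\ not 2-colorable, so both would have weighted count at least $1$.

Their average, multiplied by $1+4^{-k}$, would then have weighted count greater than $1$. But it has $\varphi=0.365+o(1)$ and $\Gamma=2^{-3/2}+o(1)$, where $2^{-3/2}<0.354$. By Theorem \ref{thm:lower}, it is a.a.s.\ 2-colorable.
\end{proof}

\section{Consequences and open questions}

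Put $t=\zeta e^{\beta}/\ln2$. Carrying out the maximization in \eqref{eq:Gamma} gives
\[
 e^{\beta}\,\Gamma=
 \begin{cases}
 \frac12-t\ln2,& 0\le t\le\frac12,\\
 1-t+t\ln t,&\frac12\le t\le1,\\
 0,&t\ge1.
 \end{cases}
\]
In a separated family, long edges thus act in three different ways. For $t\le\frac12$, the threshold condition reads $\varphi+\zeta=e^{-\beta}/2+o(1)$. This is the condition for the short edges alone, so the long edges cost nothing at our precision. For $t\ge1$, the first-moment bound is tight up to $o(2^{-k})$. The middle range joins these two cases.

If some sizes are of order $2^k$, our theorems confine the transition to $0\le\varphi\le\frac12+o(1)$ but do not in general locate it. Finding the crossover between short and long sizes remains open. So does describing the threshold when the smallest size is a small constant.

\section*{AI statement}
This paper, including its proofs, was produced by an AI system.

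\appendix

\section{Sharp thresholds}\label{app:sharp}

We prove Proposition \ref{prop:upgrade}. In this appendix $C$ denotes absolute constants, and $K$ is the largest size of $\lambda$.

\subsection{A one-sided concentration inequality}

The following is a variant of Talagrand's inequalities for two-point spaces \cite{Tal}, proved by his induction.

\begin{lem}[Two violations]\label{lem:two}
Let $S$ be a nonempty set of colorings and let $R\ge1$. In a Poisson hypergraph of intensity $\nu$, let $d(S)$ be the least number of monochromatic edges, counted with multiplicity, over the members of $S$. Then
\[
 \PP[d(S)\ge2]\cdot P_{R\nu}(S)\le R^{-2}.
\]
\end{lem}

\begin{proof}
First let tuples $e_1,\dots,e_M$ be present independently with probabilities $p_i<1/R$. Let $P'(S)$ be the probability that some member of $S$ is proper when the probabilities are $Rp_i$ instead. We show by induction on $M$ that $P'(S)\,\EE R^{d(S)}\le1$. This is trivial for $M=0$.

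Let $S_1$ consist of the members of $S$ under which $e_M$ is not monochromatic. Let $a>0$ and $za$, where $0\le z\le1$, be the values of $P'(S)$ and $P'(S_1)$ for the first $M-1$ tuples. If $e_M$ is present, we may either pay one for it or restrict to $S_1$. So, by induction,
\[
 \EE R^{d(S)}\le a^{-1}\bigl(1-p_M+p_M\min\{R,1/z\}\bigr)\le a^{-1}\bigl(1+Rp_M(1-z)\bigr).
\]
Since $P'(S)=a(1-Rp_M(1-z))$, the product is at most $1$.

Markov's inequality gives $\PP[d(S)\ge2]P'(S)\le R^{-2}$. To pass to the Poisson case, replace each tuple $e$ by $N$ copies of probability $\nu(e)/N$ and let $N\to\infty$.
\end{proof}

\subsection{Deleting a block}

Put $m=\lceil\log_2(4/\delta)\rceil$ and let $2m$ divide $n$. Partition $[n]$ into \emph{blocks} of size $m$. Let $\Omega$ be the set of equitable colorings with no monochromatic block.

Among the $(2^m-2)^{n/2m}$ admissible colorings of half of the blocks, at least a fraction $1/n$ share the same number of red vertices. Use one of them on the first half, and one with its colors swapped on the second half. This shows that
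\[
 |\Omega|\ge n^{-2}(2^m-2)^{n/m}\ge n^{-2}e^{-\delta n}2^n.
\]
The law of $\GG(n,\lambda)$ is invariant under a random permutation of the vertices. So it has a proper coloring in $\Omega$ with probability at least $n^{-2}e^{-2\delta n}$.

Call a tuple \emph{transversal} if its entries lie in distinct blocks. Let $\mu$ be the intensity of $\GG(n,\lambda)$ restricted to transversal tuples. Let these tuples arrive in continuous time, with intensity $\mu/n$ per unit of time. Let $T$ be the first time at which no member of $\Omega$ is proper, capped at $n$. Then, for large $n$,
\begin{equation}\label{eq:top}
 \PP[T=n]\ge e^{-3\delta n}.
\end{equation}
For a block $U$, define $T_U\ge T$ in the same way, using only the tuples that avoid $U$. Put $b=11(m\bar k)^{5/4}$ and $\chi(x)=e^x-1-x$.

\begin{lem}[Effect of one block]\label{lem:block}
For large $n$ and $n^{-2}\le\theta\le1/(8b)$,
\[
 \EE\bigl[e^{\theta T}\chi(\theta(T_U-T))\bigr]\le C(b\theta)^{8/5}\,\EE e^{\theta T}.
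\]
\end{lem}

\begin{proof}
Call the tuples avoiding $U$ \emph{outer}. Let $S_t$ consist of the members of $\Omega$ that are proper for the outer tuples present at time $t$. For $t<n$, let $q_t$ be the probability that $T\le t$, given the whole outer process, and put $q_n=1$. Then $q_t$ is a function of $t$ and $S_t$, and it is nondecreasing and right-continuous in $t$. Thus
\[
 t_s=\min\{t:q_t\ge s\}\qquad(0<s<1)
\]
is a stopping time of the outer process, and $t_s\le T_U$. Given that process, $T$ has the law of $t_s$ with $s$ uniform in $(0,1)$. We bound $T_U-t_s$ for $s\ge n^{-4}$. We may assume that $t_s<n$ and that $S:=S_{t_s}$ is nonempty, since otherwise the difference is zero.

\emph{Step 1: passing to traces.} A transversal tuple meeting $U$ has exactly one entry there. Deleting this entry gives its \emph{trace}. Let $\nu$ be the intensity of the traces arriving by time $n$. The set $S$ is closed under permuting colors within $U$, and each of its members uses both colors on $U$. So if some member of $S$ has at most one monochromatic trace, a permutation within $U$ makes it proper for all tuples meeting $U$. Hence the traces satisfy $d(S)\ge2$ with probability at least $q_{t_s}\ge s$. With $R=(2/s)^{1/2}$, Lemma \ref{lem:two} gives $P_{R\nu}(S)\le\frac12$.

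\emph{Step 2: replacing traces by outer tuples.} Let $\ell=bs^{-5/8}$, and let $\mu_\ell$ be the intensity of the outer tuples in a time interval of length $\ell$. Take a nonempty $S'\subseteq S$. For a class $A$ of $S'$, let $f_i(A)$ be $(2/n)^i$ times the number of transversal $i$-tuples in $A\setminus U$. Since $|A|\le n/2$, this is nonincreasing in $i$. A trace of length $j-1$ has $jm$ extensions. By Chebyshev's sum inequality,
\[
 h_{R\nu}(S')=Rm\sum_{A,j}jw_jf_{j-1}(A)\le Rm\bar k\sum_{A,j}w_jf_{j-1}(A),
 \qquad
 h_{\mu_\ell}(S')=\frac\ell2\sum_{A,j}w_jf_j(A).
\]
Put $a=(128Rm\bar k)^{-1/4}$. The classes with $|A|<an$ have $f_{j-1}(A)\le(2|A|/n)^5\le32a^4|A|/n$. They contribute at most $32Rm\bar ka^4=\frac14$ to the bound on $h_{R\nu}(S')$. Since $s\ge n^{-4}$, we have $an\ge2Km$ for large $n$. The other classes therefore satisfy
\[
 f_j(A)\ge\tfrac2n(|A|-Km)f_{j-1}(A)\ge af_{j-1}(A).
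\]
Our choice of $b$ ensures $\ell\ge2Rm\bar k/a$. Hence $h_{R\nu}(S')\le h_{\mu_\ell}(S')+\frac14$, and Lemma \ref{lem:interp} gives $P_{\mu_\ell}(S)\le e^{1/4}/2<\frac23$. By the strong Markov property, given the outer process up to time $t_s$, the probability that $T_U-t_s>i\ell$ is at most $(2/3)^i$ for every integer $i\ge0$.

\emph{Step 3: integrating over $s$.} Let $s_0=(4b\theta)^{8/5}$, which lies in $[n^{-4},\frac12]$. For $s\ge s_0$ we have $\theta\ell\le\frac14$. Since $\frac23e^{1/4}<1$ and $\chi(x)\le x^2e^x$ for $x\ge0$, Step 2 yields
\[
 \EE e^{\theta T_U}\le C\,\EE e^{\theta t_s},\qquad
 \EE\bigl[e^{\theta t_s}\chi(\theta(T_U-t_s))\bigr]\le C(b\theta)^2s^{-5/4}\,\EE e^{\theta T_U}.
\]
As $t_s$ is nondecreasing in $s$, we have $\EE e^{\theta t_{1/2}}\le2\EE e^{\theta T}$. The first bound with $s=\frac12$ thus gives $\EE e^{\theta T_U}\le C\,\EE e^{\theta T}$. For $s<s_0$ we use $\chi(x)\le e^x$. Altogether,
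\[
 \EE\bigl[e^{\theta T}\chi(\theta(T_U-T))\bigr]
 \le\Bigl(s_0+C(b\theta)^2\int_{s_0}^1s^{-5/4}\,ds\Bigr)\EE e^{\theta T_U}
 \le C(b\theta)^{8/5}\,\EE e^{\theta T}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:upgrade}}

We use the modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM}. It states that if $T$ is a bounded function of independent coordinates indexed by $U$, and $T_U$ does not depend on coordinate $U$, then
\[
 \theta\,\EE[Te^{\theta T}]-\EE e^{\theta T}\ln\EE e^{\theta T}
 \le\sum_U\EE\bigl[e^{\theta T}\chi(\theta(T_U-T))\bigr].
\]
Take as coordinate $U$ the arrival process of the tuples whose first entry lies in $U$. Put $\psi(\theta)=\ln\EE e^{\theta(T-\EE T)}$. The left side equals $\theta^2(\psi/\theta)'\,\EE e^{\theta T}$, so Lemma \ref{lem:block} gives $(\psi/\theta)'\le Cnb^{8/5}\theta^{-2/5}$. At $\theta=n^{-2}$, Hoeffding's lemma gives $\psi(\theta)/\theta\le\theta n^2/8\le1$. Integrating,
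\begin{equation}\label{eq:mgf}
 \psi(\theta)\le\theta+Cn(b\theta)^{8/5}\qquad\text{for } n^{-2}\le\theta\le1/(8b).
\end{equation}

By \eqref{eq:top}, $\theta(n-\EE T)\le\psi(\theta)+3\delta n$. Choosing $\theta=\delta^{5/8}/(8b)$ gives $n-\EE T\le1+Cb\delta^{3/8}n$. Choosing $\theta=n^{-5/8}$ in \eqref{eq:mgf} gives
\[
 \EE|T-\EE T|=2\,\EE(T-\EE T)^+\le2e^{\psi(\theta)}/\theta=O_n(n^{5/8}).
\]
If $C_*$ is large enough, it follows that $T>(1-\gamma/2)n$ a.a.s. That is, $P_{(1-\gamma/2)\mu}(\Omega)\to1$.

It remains to restore the non-transversal tuples, whose intensity we call $\mu'$. Let $S\subseteq\Omega$ be nonempty, with largest class of size $\alpha n$. Then
\[
 h_{\mu'}(S)\le\sum_{A,j}\binom j2mw_j(2|A|/n)^{j-1}=O_n(\alpha^4).
\]
This is $o_n(1)$ if $\alpha\le1/\ln n$. Otherwise it is $O_n(1)$, while $h_\mu(S)$ is at least of order $n/(\ln n)^K$. So $h_{\mu'}(S)\le\frac\gamma2h_\mu(S)+o_n(1)$ uniformly in $S$. Lemma \ref{lem:interp} now gives
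\[
 P_{(1-\gamma)(\mu+\mu')}(\Omega)\ge e^{-o_n(1)}P_{(1-\gamma/2)\mu}(\Omega)\to1,
\]
which proves the proposition.\qed

\section{Proofs of the moment bounds}

We use the following change of measure. For a Poisson hypergraph $G$ of intensity $\mu$ and a function $g\ge0$ on tuples,
\begin{equation}\label{eq:tilt}
 \EE\Bigl[f(G)\prod_{e\in G}g(e)\Bigr]=e^{\int(g-1)\,d\mu}\;\EE f(G'),
\end{equation}
where $G'$ is Poisson of intensity $g\mu$. If $G$ has $M_j$ edges of size $j$, put
\[
 \Lambda=\prod_j(1-\pi_j)^{-M_j},\qquad I_\sigma=\Lambda\cdot\one[\sigma\text{ is proper}].
\]
Both $I_\sigma$ and $I_\sigma I_\tau$ are products as in \eqref{eq:tilt}. We write $\PP_\sigma$ and $\PP_{\sigma\tau}$ for the corresponding laws of $G'$, and $\EE_\sigma$, $\EE_{\sigma\tau}$ for their expectations.

As in \cite{CP}, a vertex $v$ \emph{supports} a tuple under $\sigma$ if it occupies one position and all other positions have the opposite color. A tuple has at most one supporting vertex. Call $v$ \emph{free} if it supports no \emph{short} edge, and let $F(\sigma)$ be the number of free vertices. For fixed $\sigma$, the vertices of a Poisson hypergraph are free independently of one another. Throughout, $u$ is a maximizer in \eqref{eq:Gamma}, and $y=2^{-u}\in[\frac12,1]$.

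\subsection{Non-uniform upper bound}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Under any coloring, at least a fraction $\pi_j-O_n(1/n)$ of the $j$-sets are monochromatic. So the expected number of proper colorings of $\HH(n,\lambda)$ is $O_n(e^{\Phi n})$, which proves (a).

If (b) fails, there is a separated family of counterexamples. By (a) they have $\varphi\ge0$, so $\Gamma\ge\varepsilon$ and the family is critical. Divide the profiles by $1+\kappa/k$. By Lemma \ref{lem:transfer}, it now suffices to show that, in a critical family with $\varphi\le\Gamma-\varepsilon/2$, the hypergraph $\GG(n,\lambda)$ is a.a.s.\ not 2-colorable for large $k$.

In the rest of this proof, $\Lambda$, $I_\sigma$, $\PP_\sigma$ and all sums over $j$ refer to the short edges only. Let $Z$ be the number of colorings that are proper for these edges. Each of them survives the long edges with probability at most $e^{-\kappa\zeta n}$. So, given the short edges and $Z>0$, the probability of 2-colorability is at most $(Ze^{-\kappa\zeta n})^{1-u}$. We have $Z^{1-u}=\Lambda^{-1}\sum_\sigma I_\sigma Z^{-u}$, where terms with $I_\sigma=0$ are read as zero. Also $\Lambda=2^ne^{-\kappa n(\varphi+\zeta+o(1))}$ a.a.s. Therefore
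\begin{equation}\label{eq:frac}
 \PP[\GG(n,\lambda)\text{ is 2-colorable}]
 \le o_n(1)+e^{\kappa n(\varphi+u\zeta+o(1))}\,2^{-n}\sum_\sigma\EE[I_\sigma Z^{-u}].
\end{equation}

Let $\sigma$ have $(1+z)n/2$ red vertices. By \eqref{eq:tilt}, $\EE[I_\sigma Z^{-u}]=e^{-Qn}\,\EE_\sigma Z^{-u}$, where
\[
 Q=\sum_j\frac{w_j(m_j-1)}{1-\pi_j},\qquad m_j=\frac{(1+z)^j+(1-z)^j}{2}\ge1.
\]
By Hoeffding's inequality, the colorings with $|z|>2\sqrt\kappa$ or $Q>\kappa$ contribute at most $3e^{-\kappa n}$ to the average in \eqref{eq:frac}. Fix any other $\sigma$.

\emph{Free vertices.} Under $\PP_\sigma$, the tuples supported by $v$ have intensity
\[
 D_v=\sum_j\frac{jw_j}{1-\pi_j}(1\mp z)^{j-1},
\]
with the upper sign for red $v$. The sizes up to $2k$ alone give $D_v\ge1$. Since $(1+z)(1-z)^{j-1}+(1-z)(1+z)^{j-1}\le2m_j$, the average of the $D_v$ is at most $D+JQ$. Jensen's inequality and $Je^{-D}\le1$ give
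\begin{equation}\label{eq:free}
 \EE_\sigma y^{F(\sigma)}\le\exp\bigl(-n(1-y)e^{-D-JQ}\bigr)\le\exp\bigl(-n(1-y)e^{-D}+Qn\bigr).
\end{equation}

\emph{Recoloring them simultaneously.} Condition on the set of free vertices, and let $U$ consist of its first $\min\{F(\sigma),\lceil\kappa n\rceil\}$ elements. Call an edge \emph{dangerous} if all its red entries, or all its blue entries, lie in $U$. Let $Y$ count these edges. For each of them choose one red and one blue entry, and remove both from $U$. What remains of $U$ can be recolored arbitrarily, so $Z\ge2^{|U|-2Y}$.

No vertex of $U$ supports an edge. A dangerous edge therefore has at least two positions in $U$, and its entries outside $U$ have one color. The intensity of such tuples is at most
\begin{align*}
 n\sum_j\frac{2^{j-1}w_j}{1-\pi_j}\,j^2(2\kappa)^2\Bigl(\frac{1+|z|}{2}+2\kappa\Bigr)^{j-2}
 &=O(\kappa^2n)\sum_jj^2w_jm_j\\
 &=O(\kappa^2n)(k^2+J+J^2Q)=o(\kappa)n.
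\end{align*}
Here we used $J\kappa=o(1)$, $Q\le\kappa$ and \eqref{eq:D}.

Under the conditioning, the edges supported by different vertices, and the edges supported by none, remain independent. For a vertex $v$ that is not free, we have conditioned on an event of probability $1-e^{-D_v}\ge\frac12$. Suppose the dangerous tuples it supports have intensity $\eta_v$ and number $Y_v$. Then the conditional mean of $4^{Y_v}$ is at most $1+2(e^{3\eta_v}-1)\le e^{6\eta_v}$. Multiplying over $v$ and over the unsupported tuples, the conditional mean of $4^Y$ is at most $e^{o(\kappa)n}$. Hence
\[
 \EE_\sigma Z^{-u}\le e^{o(\kappa)n}\bigl(\EE_\sigma y^{F(\sigma)}+y^{\kappa n}\bigr).
\]

Now use \eqref{eq:free}, $e^{-D}=(1+o(1))\kappa e^{-\beta}$ and $\ln y\le-(1-y)$. They show that the average in \eqref{eq:frac} is at most $\exp\bigl(-\kappa n((1-y)e^{-\beta}-o(1))\bigr)$. The right side of \eqref{eq:frac} is thus at most $o_n(1)+e^{\kappa n(\varphi-\Gamma+o(1))}$. For large $k$ this tends to zero as $n\to\infty$.
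\end{proof}

\subsection{Second-moment bound}\label{app:lower}

We prove Lemma \ref{lem:second}. Now $\Lambda$ and $I_\sigma$ refer to all edges. Put
\[
 p=e^{-D},\qquad x=ye^{-\beta},\qquad
 N=\Bigl\lfloor\frac{yp\,n}{1-(1-y)p}\Bigr\rfloor=(x+o(1))\kappa n,\qquad
 g=(x\ln2-\zeta)^+.
\]
The function maximized in \eqref{eq:Gamma} has derivative $x\ln2-\zeta$ at $u$. Whether $u$ is $0$, $1$ or an interior point, optimality gives $g=u(x\ln2-\zeta)$. Hence
\begin{equation}\label{eq:opt}
 -x\ln y-(1-y)e^{-\beta}=g-\Gamma.
\end{equation}
Let $\Lambda_0=2^ne^{-n(\Phi-\kappa/k)}$, and define
\[
 X=\sum_{\sigma\text{ equitable}}X_\sigma,\qquad
 X_\sigma=I_\sigma\,\one[F(\sigma)=N]\,\one[\Lambda\le\Lambda_0].
\]
If $X>0$, there is an equitable proper coloring.

\subsubsection{The first moment}

For equitable $\sigma$ we have $\EE I_\sigma=1$, and $F(\sigma)$ has law $\mathrm{Bin}(n,p)$ under $\PP_\sigma$. Tilting this law by $y^{F(\sigma)}$ gives a binomial law whose mean is within $1$ of $N$. So $\PP_\sigma[F(\sigma)=N]=\Pi e^{o_n(n)}$, where by \eqref{eq:opt}
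\[
 \Pi:=y^{-N}\bigl(1-(1-y)p\bigr)^n=e^{\kappa n(g-\Gamma+o(1))}.
\]
Under $\PP_\sigma$, the mean of $\ln\Lambda$ is $n(\ln2-\Phi)$. Conditioning on a free set of size $N$ multiplies the mean number of supported edges of each short size by $(1-N/n)/(1-p)=1+O(\kappa)$. There are $Dn$ such edges on average, and each adds $O(\kappa)$ to $\ln\Lambda$. So the mean changes by $O(k\kappa^2)n$. The conditional variance is $O_n(n)$, by independence over the supporting vertices. Thus $\Lambda\le\Lambda_0$ with conditional probability $1-o_n(1)$, and
\[
 \EE X=2^n\Pi e^{o_n(n)}.
\]

Let $\sigma,\tau$ be equitable colorings that differ on $\rho n$ vertices. Swapping the colors of $\tau$ does not change $X_\tau$, so we may take $\rho\le\frac12$. With $H(\rho)=-\rho\ln\rho-(1-\rho)\ln(1-\rho)$, we obtain
\begin{equation}\label{eq:ratio}
 \frac{\EE X^2}{(\EE X)^2}\le e^{o_n(n)}\max_{\rho\le1/2}V(\rho),\qquad
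 V(\rho):=2^{-n}e^{nH(\rho)}\,\Pi^{-2}\,\EE[X_\sigma X_\tau].
\end{equation}
A uniform $j$-tuple is monochromatic under both colorings with probability $\pi_js_j$, where $s_j=\rho^j+(1-\rho)^j$. Using $X_\tau\le\Lambda_0\one[\tau\text{ is proper}]$ and \eqref{eq:tilt}, we get
\begin{equation}\label{eq:near}
\begin{split}
 \tfrac1n\ln V(\rho)\le{}&\kappa\bigl(2\Gamma-2g-\varphi+o(1)\bigr)+H(\rho)-\sum_jw_j(1-s_j)\\
 &+\tfrac1n\ln\PP_\sigma[F(\sigma)=N\mid\tau\text{ is proper}].
\end{split}
\end{equation}
We treat three intervals of $\rho$. The first fixes a constant used in the second.

\subsubsection{Middle interval}

Drop the last term of \eqref{eq:near}. Since $s_j\le s_k$ and $W=\ln2+O(\kappa)$, there is a constant $C_1$ such that
\[
 \tfrac1n\ln V(\rho)\le E(\rho)+C_1\kappa,\qquad E(\rho):=H(\rho)-(1-s_k)\ln2.
\]
Let $C_0=\max\{C_1,2e^2\}$, and recall that $H(\rho)\le\rho\ln(e/\rho)$. For large $k$ we have the following bounds.
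\begin{itemize}
\item If $C_0\kappa\le\rho\le k^{-2}$, then $1-s_k\ge(k-1)\rho$. So $E(\rho)\le\rho\ln(2e\kappa/\rho)\le-\rho$.
\item If $k^{-2}\le\rho\le\frac1{100}$, then $1-s_k\ge\frac12\min\{k\rho,1\}$ and $H(\rho)\le\frac1{10}\min\{k\rho,1\}$. So $E(\rho)\le-\frac1{5k}$.
\item If $\frac1{100}\le\rho\le\frac12-\frac1{2k}$, then $E(\rho)\le-\frac1{2k^2}+2(0.99)^k$.
\end{itemize}
Hence $V(\rho)\le1$ for $C_0\kappa\le\rho\le\frac12-\frac1{2k}$.

\subsubsection{Initial interval}

Let $\rho=a\kappa$ with $0\le a\le C_0$. For short sizes use $1-s_j\ge j\rho-j^2\rho^2-\rho^k$, and for long sizes use $1-s_j\ge1-e^{-\rho L}-\rho^k$. By \eqref{eq:D},
\[
 \sum_jw_j(1-s_j)\ge\rho(k\ln2+\beta)+\kappa\zeta(1-e^{-a\kappa L})-o(\kappa).
\]
Conditioning on $\tau$ being proper removes the $\tau$-monochromatic tuples from the intensity. Vertices are still free under $\sigma$ independently, each with probability at least $p$. If $\sigma(v)\ne\tau(v)$, the remaining short tuples supported by $v$ have intensity
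\[
 \sum_{\sh}\frac{jw_j}{1-\pi_j}\bigl(1-(1-\rho)^{j-1}\bigr)\le2\rho\sum_{\sh}j^2w_j=o(1),
\]
so $v$ is free with probability $1-o(1)$. For $t\in[\frac14,1]$, the bound $\one[F(\sigma)=N]\le t^{F(\sigma)-N}$ gives
\[
 \PP_\sigma[F(\sigma)=N\mid\tau\text{ is proper}]\le t^{-N}\bigl(1-(1-t)p\bigr)^{(1-\rho)n}\bigl(t+o(1)\bigr)^{\rho n}.
\]
Substituting into \eqref{eq:near}, we obtain, uniformly in $a$ and $t$,
\[
 \frac{\ln V(\rho)}{\kappa n}\le2\Gamma-2g-\varphi+a\ln\frac{te^{1-\beta}}{a}-x\ln t-(1-t)e^{-\beta}-\zeta(1-e^{-a\kappa L})+o(1).
\]
Recall that $\kappa L\to\infty$. If $a\le(\kappa L)^{-1/2}$, take $t=y$. By \eqref{eq:opt}, the right side is at most $\Gamma-g-\varphi+o(1)$. Otherwise $e^{-a\kappa L}=o(1)$, and we take $t=y/2$. Since $a\ln(te^{1-\beta}/a)\le te^{-\beta}$, the right side is at most
\[
 2\Gamma-2g-\varphi+(g-\Gamma)+(x\ln2-\zeta)+o(1)\le\Gamma-\varphi+o(1).
\]
In both cases $V(\rho)\le1$ for large $k$, because $\varphi\ge\Gamma+\varepsilon$.

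\subsubsection{Central interval}

Let $\rho=(1-z)/2$ with $0\le z\le1/k$. We repeatedly use the estimate $\sup_{j\ge k}j^2\bigl(\frac{1+z}{2}\bigr)^j=O(k^2\kappa)$. Since $X_\sigma\le I_\sigma y^{F(\sigma)-N}$, formula \eqref{eq:tilt} gives
\begin{equation}\label{eq:far}
 \EE[X_\sigma X_\tau]\le y^{-2N}\exp\Bigl(n\sum_j\frac{w_j(s_j-\pi_j)}{(1-\pi_j)^2}\Bigr)\,\EE_{\sigma\tau}\,y^{F(\sigma)+F(\tau)}.
\end{equation}
Each $s_j-\pi_j$ is even in $z$ and vanishes at $z=0$. By Taylor's theorem, the sum in \eqref{eq:far} is $O(k^2\kappa z^2)$.

Under $\PP_{\sigma\tau}$, the short tuples that a given vertex supports under $\sigma$ have intensity
\[
 \sum_{\sh}\frac{jw_j}{(1-\pi_j)^2}\Bigl(1-\Bigl(\frac{1\pm z}{2}\Bigr)^{j-1}\Bigr)=D+O(k^2\kappa z),
\]
where the sign depends on whether $\sigma$ and $\tau$ agree at that vertex. Therefore
\begin{equation}\label{eq:marg}
 \EE_{\sigma\tau}\,y^{F(\sigma)}=\bigl(1-(1-y)p\bigr)^ne^{O(k^2\kappa^2z)n},
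\end{equation}
and the same holds for $\tau$.

It remains to bound the correlation between $y^{F(\sigma)}$ and $y^{F(\tau)}$. Let $c_{vv'}$ be the intensity, under $\PP_{\sigma\tau}$, of the short tuples supported by $v$ under $\sigma$ and by $v'$ under $\tau$. A supported $j$-tuple has one of $2j$ color patterns, so
\[
 \sum_{v'}c_{vv'}\le\sum_{\sh}\frac{jw_j}{(1-\pi_j)^2}\cdot2j\Bigl(\frac{1+z}{2}\Bigr)^{j-1}=O(k^2\kappa).
\]
For $t\in[0,1]$, let $G_1$ and $G_2$ be two hypergraphs of law $\PP_{\sigma\tau}$ that share a Poisson part with $t$ times the full intensity, and are otherwise independent. Let $f_1$ be $y^{F(\sigma)}$ computed in $G_1$, and let $f_2$ be $y^{F(\tau)}$ computed in $G_2$.

Differentiate $\EE[f_1f_2]$ in the Poisson means. The derivative in $t$ is the integral, over tuples $e$, of the expected product of the increments of $f_1$ and $f_2$ on adding $e$. Adding $e$ multiplies $f_i$ by $1/y$ if $e$ is short and supported by a free vertex, and has no effect otherwise. Let $\mathcal F_{vv'}$ be the event that $v$ is free under $\sigma$ in $G_1$ and $v'$ is free under $\tau$ in $G_2$. Then
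\[
 \frac{d}{dt}\EE[f_1f_2]=(y^{-1}-1)^2\sum_{v,v'}c_{vv'}\,\EE[f_1f_2;\mathcal F_{vv'}]
 \le\EE[f_1f_2]\sum_{v,v'}c_{vv'}\,\PP[\mathcal F_{vv'}].
\]
The last step uses $y\ge\frac12$ and Harris's inequality, since $f_1f_2$ is increasing in the edges and $\mathcal F_{vv'}$ is a decreasing event. We have $\PP[\mathcal F_{vv'}]\le e^{-2D+o(1)+c_{vv'}}=O(\kappa^2)$. Integrating over $t$ gives
\[
 \EE_{\sigma\tau}\,y^{F(\sigma)+F(\tau)}\le e^{O(k^2\kappa^3)n}\;\EE_{\sigma\tau}\,y^{F(\sigma)}\;\EE_{\sigma\tau}\,y^{F(\tau)}.
\]
Combine this with \eqref{eq:far}, \eqref{eq:marg} and $H(\rho)\le\ln2-z^2/2$. The factor $\Pi^2$ cancels exactly, and
\[
 \tfrac1n\ln V(\rho)\le-\frac{z^2}{2}+O\bigl(k^2\kappa z^2+k^2\kappa^2z+k^2\kappa^3\bigr)\le O(k^2\kappa^3).
\]

The three intervals cover $[0,\frac12]$. By \eqref{eq:ratio} and the Cauchy--Schwarz inequality,
\[
 \PP[X>0]\ge\frac{(\EE X)^2}{\EE X^2}\ge e^{-O(k^2\kappa^3)n}\ge e^{-k^3\kappa^3n}
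\]
for all large $k$ and then all large even $n$. This proves Lemma \ref{lem:second}.\qed

\end{document}
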